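# THE LIMIT LAW OF EMPIRICAL BAYES RISK FOR A MIXTURE WITH VARYING CONCENTRATIONS: A PROOF BY DOMINATED CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ivan'ko's limit theorem

$$N^{4/5}(L_N-L^*)\Rightarrow[A+B\varsigma]^2 .$$

Here $L^*$ is the Bayes error, $\varsigma$ is standard normal, and $L_N$ is the error of a kernel classifier trained on a two-component mixture with varying concentrations. The proof uses pointwise moments of the estimator and dominated convergence. It needs no uniform convergence and no information about the zeros of the estimator. It applies to every bounded kernel with zero mean and finite variance. We also correct the constants in the original statement.

## 1. Introduction

In medical and sociological studies, a classifier must often be trained on individuals whose classes were not recorded. All that is known about an individual is the probability of belonging to each class, and this probability changes from one individual to another. Such data form a sample from a mixture with varying concentrations.

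Kernel density estimators for this model are due to Sugakova [2]. Ivan'ko [1, Theorem 3.1] found the limit law of the error of the resulting classifier. For classified samples, Hall and Kang [3, Theorem 2.1] obtained the corresponding expansion of the expected error.

The only proof of Ivan'ko's theorem known to us is the one in [1], which follows the point where the weighted density estimators cross. It derives uniform convergence of the estimators and their derivatives from a Vapnik–Chervonenkis bound for nonhomogeneous empirical measures. It then argues that the crossing point is consistent and unique, linearizes the equation for this point, and quotes a central limit theorem for the estimators from another paper.

In this paper the empirical crossing point does not appear. We write $L_N-L^*$ as an integral over the points where the empirical and Bayes decisions differ, rescale, and pass to the limit under the integral sign. One algebraic identity controls the bias on the whole interval. One fourth moment bound supplies both the dominating function and Lyapunov's condition. Only textbook facts are used without proof.

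Several ingredients have precedents. The reduction of the problem to the value of the estimator at the Bayes threshold is already in [1]. Audibert and Tsybakov [4, Lemma 3.1] bound the expected excess risk by integrating pointwise deviation inequalities. Rescaling such integrals near the boundary is familiar in level set estimation; see Cadre [5], Mason and Polonik [6], and Samworth and Wand [7]. In [6] and [7] the integral is first localized by uniform bounds on the estimator. We avoid localization, and we obtain the limit law by comparing two random integrands in mean.

## 2. The setting of the problem

An object has a class $Y\in\{1,2\}$ and an observed characteristic $X\in[a,b]$. The probabilities $\lambda_k=\mathsf P\{Y=k\}$ are known. Given $Y=k$, the characteristic has an unknown density $f_k$, which we set to zero outside $[a,b]$. Put

$$\phi=\lambda_2f_2-\lambda_1f_1 .$$

The Bayes classifier $g^*$ chooses class 2 where $\phi>0$ and class 1 where $\phi<0$. Its probability of error is $L^*$.

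The learning sample $\xi_1,\dots,\xi_N$ consists of independent random variables and is independent of $(X,Y)$. The density of $\xi_j$ is $w_{1j}f_1+w_{2j}f_2$, where the concentrations $w_{kj}\ge0$ are known and $w_{1j}+w_{2j}=1$. The sample and the concentrations may depend on $N$; we omit this index.

For $u,u'\in\mathbf R^N$ let $\langle u,u'\rangle=N^{-1}\sum_ju_ju'_j$ and $\|u\|^2=\langle u,u\rangle$. Products of vectors are taken coordinatewise. The Gram matrix $\Gamma=(\langle w_k,w_l\rangle)_{k,l=1}^2$ is assumed nonsingular. The weight vectors $\alpha_k=\sum_l(\Gamma^{-1})_{kl}w_l$ then satisfy

$$\langle\alpha_k,w_l\rangle=I\{k=l\}.\tag{1}$$

Given a probability density $K$ and a bandwidth $h=h_N$, the estimator of $f_k$ is

$$\hat f_k(x)=\frac1{Nh}\sum_{j=1}^N\alpha_{kj}K\Big(\frac{x-\xi_j}h\Big).$$

Thus $\phi$ is estimated by

$$\hat\phi_N(x)=\frac1{Nh}\sum_{j=1}^Nv_jK\Big(\frac{x-\xi_j}h\Big),\qquad v=\lambda_2\alpha_2-\lambda_1\alpha_1 .\tag{2}$$

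The empirical Bayes classifier $g_N$ chooses class 2 where $\hat\phi_N>0$ and class 1 where $\hat\phi_N<0$. Ties are broken in any measurable way. Let $L_N$ be its conditional probability of error given the learning sample.

The error of any rule $g$ equals $\int_a^b(\lambda_1f_1I\{g=2\}+\lambda_2f_2I\{g=1\})\,dx$. Therefore

$$L_N-L^*=\int_a^b|\phi(x)|\,I\{g_N(x)\ne g^*(x)\}\,dx.\tag{3}$$

## 3. Main result

We make the following assumptions.

- i) The densities $f_1,f_2$ are continuous on $[a,b]$. The function $\phi$ has exactly one zero $x_0$ in $[a,b]$, and $a<x_0<b$.
- ii) The derivative $\phi''(x_0)$ exists, and $\phi'(x_0)\neq0$.
- iii) The density $K$ is bounded, $\int zK(z)\,dz=0$, and $D^2=\int z^2K(z)\,dz<\infty$.
- iv) $\sup_{k,j,N}|\alpha_{kj}|<\infty$.
- v) The limit $\sigma^2=\lim_{N\to\infty}\sum_{k=1}^2\langle v^2,w_k\rangle f_k(x_0)$ exists.

Put $d^2=\int K^2(z)\,dz$.

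**Theorem 3.1.** *Let i)–v) hold and let $h_N=(c/N)^{1/5}$, $c>0$. Then*

$$N^{4/5}(L_N-L^*)\Rightarrow[A+B\varsigma]^2,\tag{4}$$

*where $\varsigma$ is standard normal and*

$$A=D^2c^{2/5}\frac{\phi''(x_0)}{2\sqrt{2|\phi'(x_0)|}},\qquad B=\frac d{c^{1/10}}\,\frac{\sigma}{\sqrt{2|\phi'(x_0)|}} .$$

*Moreover,*

$$N^{4/5}\,\mathsf E\left|L_N-L^*-\frac{\hat\phi_N(x_0)^2}{2|\phi'(x_0)|}\right|\to0.\tag{5}$$

The following remarks compare this statement with earlier work. They are not used in the proof.

*Remark 3.1.* Relation (4) is Theorem 3.1 of [1] with three corrections.

1. The slope under the square roots needs an absolute value.
2. The bandwidth is printed in [1] as $c/N^{1/5}$, but the printed $A$ and $B$ belong to $(c/N)^{1/5}$. For the bandwidth $c/N^{1/5}$, replace $c$ by $c^5$ in $A$ and $B$.
3. The variance is printed with $\lambda_1\alpha_1+\lambda_2\alpha_2$ in place of the difference $v$.

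The last two corrections are necessary. Take $[a,b]=[0,1]$, $f_1(x)=2-2x$, $f_2(x)=2x$, $\lambda_1=\lambda_2=1/2$, and the Gaussian kernel. Let $w_{1j}=1/4$ for $j\le N/2$ and $w_{1j}=3/4$ otherwise. On the two halves of the sample, $(\alpha_{1j},\alpha_{2j})$ tends to $(-1,3)$ and $(3,-1)$, so $\sigma^2=4$. For $h_N=c/N^{1/5}$ the limit is $d^2c^{-1}\varsigma^2$, whereas the printed formula gives $\frac14d^2c^{-1/5}\varsigma^2$.

*Remark 3.2.* Assumptions b1)–b9) of [1] imply i)–v). Conditions i)–iii) are contained in b1)–b4), b6), and b7). We do not need the derivative of $K$, or the bounds on the variation of $K$, $K'$, and the weights.

Conditions iv) and v) are written somewhat differently in [1], so we check them. Let $m_k=\langle w_k,1\rangle$. The vector $m_1\alpha_1+m_2\alpha_2-1$ lies in the span of $w_1,w_2$ and is orthogonal to both by (1). Hence

$$m_1\alpha_1+m_2\alpha_2=1,\qquad m_1+m_2=1.\tag{6}$$

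Assumption b9) gives an upper bound $\alpha_{kj}\le C$. Then $m_k\ge1/C$ by (1), and $\alpha_{kj}\ge-C^2$ by (6). This is iv).

Assumption b5) says that $\sum_l\langle\alpha_k^2,w_l\rangle f_l(x)$ converges for all $k$ and $x$. The nonnegative vectors $(f_1(x),f_2(x))$ at $x=a$ and $x=b$ are linearly independent, since $\phi(a)\phi(b)<0$. So every $\langle\alpha_k^2,w_l\rangle$ converges, and so does $s_k=\|\alpha_k-1\|=(\|\alpha_k\|^2-1)^{1/2}$. We have $m_1s_1=m_2s_2$ by (6), and $s_1+s_2\ge\langle\alpha_1-\alpha_2,w_1\rangle=1$. Thus $m_1=s_2/(s_1+s_2)$ converges. Multiplying (6) by $\alpha_1+\alpha_2$ gives

$$\alpha_1\alpha_2=\alpha_1+\alpha_2-m_1\alpha_1^2-m_2\alpha_2^2 .$$

Hence $\langle\alpha_1\alpha_2,w_l\rangle$ converges too, and v) follows.

*Remark 3.3.* Section 4 shows that $N^{2/5}\hat\phi_N(x_0)$ has bounded fourth moments. Together with (4) and (5), this gives $N^{4/5}(\mathsf EL_N-L^*)\to A^2+B^2$, the analogue for mixtures of the expansion in [3].

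## 4. Moments of the rescaled estimator

Assume the hypotheses of Theorem 3.1. After a shift we have $x_0=0$. We may also suppose that $\beta=\phi'(0)>0$: interchanging the classes changes the sign of $A$ and leaves the law of $[A+B\varsigma]^2$ unchanged. The letter $C$ denotes constants independent of $N$, $j$, and $t$.

Since $Nh^5=c$, formula (2) gives

$$Z_N(t):=h^{-2}\hat\phi_N(h^2t)=\sum_{j=1}^NU_j(t),\qquad U_j(t)=\frac{h^2}c\,v_jK\Big(ht-\frac{\xi_j}h\Big).$$

Put $W_N(t)=Z_N(t)-\mathsf EZ_N(t)$ and $T_N=\{t\colon h^2t\in[a,b]\}$. Define functions $q$ and $r$ on $\mathbf R$ by

$$\phi(y)=yq(y),\qquad q(y)=\beta+yr(y),\qquad r(0)=\phi''(0)/2 .$$

Both are continuous on $[a,b]$ by i), ii), and Taylor's formula. Outside $[a,b]$ we have $q(y)=0$ and $r(y)=-\beta/y$, so both are bounded on $\mathbf R$. Since $q(0)>0$ and $q$ has no zeros in $[a,b]$, the number $q_0=\min_{[a,b]}q$ is positive.

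**Theorem 4.1.** *One can write $\mathsf EZ_N(t)=\beta_N(t)\,t+\mu_N(t)$, where*

- *(a) $\beta_N(t)\to\beta$ and $\mu_N(t)\to D^2\phi''(0)/2$ for every fixed $t$;*
- *(b) $|\mu_N(t)|\le C$, and there is $\kappa>0$ such that $\inf_{t\in T_N}\beta_N(t)\ge\kappa$ for all large $N$.*

*Proof.* Write $y=h^2t-hz$. By (1), $\mathsf EZ_N(t)=\int h^{-2}\phi(y)K(z)\,dz$. The definitions of $q$ and $r$ give the identity

$$h^{-2}\phi(y)=\Big(t-\frac zh\Big)q(y)=t\,[q(y)-hzr(y)]+z^2r(y)-\frac{\beta z}h .$$

The last term integrates to zero against $K$. So the representation holds with

$$\beta_N(t)=\int[q(y)-hzr(y)]K(z)\,dz,\qquad\mu_N(t)=\int z^2r(y)K(z)\,dz .$$

The function $\mu_N$ is bounded because $r$ is, and (a) follows by dominated convergence.

Since $K$ has mean zero, there are $R,p>0$ such that $K$ gives mass at least $p$ to each of $[-R,0]$ and $[0,R]$. If $t\in T_N$ and $2hR\le b-a$, then $y\in[a,b]$ for all $z$ in one of these two intervals. As $q\ge0$ everywhere, $\beta_N(t)\ge pq_0-Ch$. This proves (b). ☐

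**Theorem 4.2.** *The centered variables satisfy*

- *(a) $\mathsf EW_N(t)^4\le C$;*
- *(b) $\mathsf E(W_N(t)-W_N(0))^2\to0$ for every fixed $t$;*
- *(c) $W_N(0)\Rightarrow d\sigma c^{-1/2}\varsigma$.*

*Proof.* The density of $-\xi_j/h$ is at most $Ch$. Hence iii) and iv) give $\mathsf E|U_j(t)|^s\le Ch^{2s+1}$ for $s=1,2,4$. Since $N=ch^{-5}$,

$$\sum_j(\mathsf EU_j)^2\le Ch,\qquad\sum_j\mathsf EU_j^2\le C,\qquad\sum_j\mathsf E(U_j-\mathsf EU_j)^4\le Ch^4,\tag{7}$$

where $U_j=U_j(t)$. By independence,

$$\mathsf EW_N(t)^4\le3\Big(\sum_j\mathsf EU_j^2\Big)^2+\sum_j\mathsf E(U_j-\mathsf EU_j)^4\le C,$$

which is (a). The same density bound gives

$$\mathsf E(W_N(t)-W_N(0))^2\le\sum_j\mathsf E(U_j(t)-U_j(0))^2\le C\int(K(z+ht)-K(z))^2\,dz .$$

This tends to zero because translation is continuous in $L_2(\mathbf R)$, which proves (b). Finally, by (7), i), iv), and v),

$$\mathsf EW_N(0)^2=\frac1c\sum_{k=1}^2\langle v^2,w_k\rangle\int K^2(z)f_k(-hz)\,dz+O(h)\to\frac{d^2\sigma^2}c .$$

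If $\sigma=0$, this proves (c). Otherwise the last bound in (7) gives Lyapunov's condition, and (c) follows from the central limit theorem. ☐

Combining the two theorems, we obtain the following.

**Corollary 4.1.** *We have $Z_N(0)\Rightarrow Z:=D^2\phi''(0)/2+d\sigma c^{-1/2}\varsigma$. For every fixed $t$,*

$$\delta_N(t):=Z_N(t)-Z_N(0)-\beta t\to0\quad\text{in probability.}$$

## 5. Proof of the main result

We compare the points where $g_N$ differs from $g^*$ with the points where the line $\beta t+Z_N(0)$ has the wrong sign. Put

$$I_N(t)=I\{t\in T_N,\ g_N(h^2t)\ne g^*(h^2t)\},\qquad J_N(t)=I\{t(\beta t+Z_N(0))<0\}.$$

Substitute $x=h^2t$ in (3), and note that $J_N$ is the indicator of the interval between $0$ and $-Z_N(0)/\beta$. This gives

$$\frac{L_N-L^*}{h^4}=\int|t|\,q(h^2t)I_N(t)\,dt,\qquad\frac{Z_N(0)^2}{2\beta}=\int|t|\,\beta J_N(t)\,dt .$$

By Fubini's theorem,

$$\mathsf E\left|\frac{L_N-L^*}{h^4}-\frac{Z_N(0)^2}{2\beta}\right|\le\int|t|\,\rho_N(t)\,dt,\qquad\rho_N(t)=\mathsf E\,|q(h^2t)I_N(t)-\beta J_N(t)|.\tag{8}$$

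We show by dominated convergence that the right-hand side tends to zero.

*Domination.* Let $N$ be large. If $I_N(t)=1$, then $t\in T_N$ and $tZ_N(t)\le0$, so Theorem 4.1(b) gives

$$\kappa|t|\le|\mu_N(t)+W_N(t)|.$$

If $J_N(t)=1$, then $\beta|t|\le|\mu_N(0)+W_N(0)|$. Both right-hand sides have fourth moments at most $C$, by Theorems 4.1(b) and 4.2(a). Markov's inequality therefore yields

$$|t|\,\rho_N(t)\le C\min(|t|,|t|^{-3}),$$

and this function is integrable on $\mathbf R$.

*Pointwise convergence.* Fix $t\ne0$ such that $\mathsf P\{\beta t+Z=0\}=0$. This excludes at most two values of $t$. For large $N$ we have $t\in T_N$. On the event

$$|\beta t+Z_N(0)|-|\delta_N(t)|>0\tag{9}$$

the numbers $Z_N(t)$ and $\beta t+Z_N(0)$ are nonzero and have the same sign, so $I_N(t)=J_N(t)$. By Corollary 4.1, the left-hand side of (9) converges in distribution to $|\beta t+Z|$, which is almost surely positive. So the probability of (9) tends to one. Since $q(h^2t)\to\beta$, we get $\rho_N(t)\to0$.

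Thus both sides of (8) tend to zero. Since $N^{4/5}=c^{4/5}h^{-4}$, this is (5). Together with $Z_N(0)\Rightarrow Z$, it gives

$$N^{4/5}(L_N-L^*)\Rightarrow\frac{c^{4/5}Z^2}{2\beta}=[A+B\varsigma]^2 .\qquad\square$$

## Bibliography

1. Yu. O. Ivan'ko, *Asymptotics of empirical Bayes risk in the classification of a mixture of two components with varying concentrations*, Theor. Probability Math. Statist. **70** (2005), 53–60.
2. O. V. Sugakova, *Asymptotics of a kernel estimate for distribution density constructed from observations of a mixture with varying concentrations*, Theor. Probability Math. Statist. **59** (1999), 161–171.
3. P. Hall and K.-H. Kang, *Bandwidth choice for nonparametric classification*, Ann. Statist. **33** (2005), no. 1, 284–306.
4. J.-Y. Audibert and A. B. Tsybakov, *Fast learning rates for plug-in classifiers*, Ann. Statist. **35** (2007), no. 2, 608–633.
5. B. Cadre, *Kernel estimation of density level sets*, J. Multivariate Anal. **97** (2006), 999–1023.
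6. D. M. Mason and W. Polonik, *Asymptotic normality of plug-in level set estimates*, Ann. Appl. Probab. **19** (2009), no. 3, 1108–1142.
7. R. J. Samworth and M. P. Wand, *Asymptotics and optimal bandwidth selection for highest density region estimation*, Ann. Statist. **38** (2010), no. 3, 1767–1792.
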